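# Least Trimmed Squares – Sensitivity to the Deletion of Arbitrary Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The change of the least trimmed squares estimate under deletion is represented simultaneously for all sets of at most $k=o(n)$ observations, so the set may be chosen after seeing the data. The dimension and the trimming proportion are fixed. The errors are i.i.d. with a symmetric, strictly unimodal density that is Lipschitz near the trimming point. For a bounded, nondegenerate, nonrandom design, a formula built from the full-data fit, the deleted observations and two constants of the error law has error $O_p(\sqrt k/n+k^2/n^2)$. If $k\to\infty$ and $k=o(n^{2/3})$, no formula using this information has an error of smaller order. Ranking by the influence function gives the largest attainable change to the same accuracy, although deleting the top-ranked observations may achieve only a fixed fraction of it. An implicit form of the representation allows unbounded carriers with bounded third empirical moments.

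**MSC 2020:** 62J05, 62F35, 62J20

**Key words:** Least trimmed squares, subset deletion, asymptotic representation, most influential subset.

## Introduction and notation

Vectors are columns, and $(v,s)$ is the vector $v$ with the number $s$ appended. We write $I\{A\}$ for an indicator, $|D|$ for a cardinality and $t_+=\max\{t,0\}$. The model is

$$Y_i=x_i'\beta^0+e_i,\qquad i=1,\dots,n,\tag{1}$$

with $x_i\in R^p$, fixed $p$, and residuals $r_i(\beta)=Y_i-x_i'\beta$. Fix $\alpha\in(0,1)$ and put $h=\lfloor(1-\alpha)n\rfloor$. Let $\mathcal K$ be either $R^p$ or a compact set with $\beta^0$ in its interior. We apply the least trimmed squares (LTS) of Rousseeuw [11] to reduced data sets.

**Definition 1.** A *deletion* is a set $D\subset\{1,\dots,n\}$ together with an integer $h_D=h-j_D$, where $0\le j_D\le|D|$. The estimate $\hat\beta_D$ is any minimizer over $\mathcal K$ of the sum $L_D(\beta)$ of the $h_D$ smallest values among $r_i^2(\beta)$, $i\notin D$. Its *threshold* $\hat c_D$ is the $h_D$-th smallest of $|r_i(\hat\beta_D)|$, $i\notin D$. For $D=\emptyset$ we fix a measurable choice and write $\hat\beta$, $\hat c$ and $\hat r_i=r_i(\hat\beta)$.

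Put
$$b_i=1+\|x_i\|,\qquad b(D)=\sum_{i\in D}b_i,\qquad B_n=\max_{i\le n}b_i,\qquad Q_n=\frac1n\sum_{i=1}^nx_ix_i'.$$

**Assumptions $\mathcal A$.** The sequence of carriers $x_i$ is nonrandom, $\sum_{i\le n}b_i^3=O(n)$, and the smallest eigenvalue of $Q_n$ has a positive lower limit. The errors are i.i.d. with a symmetric density $f$, strictly decreasing on $(0,\infty)$. The density is Lipschitz near the point $u$ given by $P(|e_1|\le u)=1-\alpha$.

The next condition is needed only for limit distributions.

**Assumption $\mathcal B$.** The empirical law of $x_1,\dots,x_n$ converges weakly to the law of a vector $X$, and $n^{-1}\sum_{i\le n}\|x_i\|^3\to\mathbb E\|X\|^3<\infty$. We then put $Q=\mathbb EXX'$.

The carriers are called *bounded* if $B=\sup_nB_n<\infty$. In that case $|D|\le b(D)\le B|D|$. In general $B_n=O(n^{1/3})$. Finally, put
$$\kappa=2uf(u),\qquad \lambda=1-\alpha-\kappa,\qquad \rho_k=\sqrt k+k^2/n .$$
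Strict monotonicity of $f$ gives $\kappa>0$ and $\lambda>0$. Note that $kn^{-1/3}=(\sqrt k)^{2/3}(k^2/n)^{1/3}\le\rho_k$.

**Remark 1.** Víšek [14] treats one observation fixed in advance, with $h_D=h$ and bounded carriers. For $\alpha>0$ his assumptions imply $\mathcal A$. His main result (Theorem 3) contains a random term that depends on the unknown change itself. This term appears inside a factor whose inverse is assumed to be bounded in probability.

Theorem 3(i) below needs no such hypothesis, allows unbounded carriers, and covers all deletions with $b(D)\le k=o(n)$ at once. For bounded carriers, Theorem 3(ii) removes the unknown estimate from the formula. Theorem 4 shows that the resulting error is of optimal order when $k\to\infty$ and $k=o(n^{2/3})$. No result of [14] is used in the proofs. Further related work is discussed in the Conclusions.

## Sensitivity analysis of the least trimmed squares

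By translation we take $\beta^0=0$. The letter $C$ denotes positive constants that do not depend on $n$ or on the deletion, and inequalities are meant for large $n$. The symbols $O_p$ and $o_p$ are uniform over all deletions and minimizers under consideration.

Write $\theta=(\beta,c)\in R^d$ with $d=p+1$. Put $\theta^0=(0,u)$, $\hat\theta=(\hat\beta,\hat c)$, $\hat\theta_D=(\hat\beta_D,\hat c_D)$ and $w_D=n(\hat\theta_D-\hat\theta)$. Further, let
$$I_i(\theta)=I\{|r_i(\beta)|\le c\},\qquad \phi_i(\theta)=(x_ir_i(\beta),u)\,I_i(\theta),$$
$$\Psi(\theta)=\sum_{i=1}^n\phi_i(\theta)-(0,uh),\qquad J_n=\operatorname{diag}(-\lambda Q_n,\kappa).$$

The first assertion is a version, uniform in $D$, of known consistency results (compare [4], [13]).

**Assertion 1.** Let $\mathcal A$ hold and $k=o(n)$. Then $\hat\theta_D-\theta^0=o_p(1)$ uniformly over $b(D)\le k$. With probability tending to one, all these deletions satisfy
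$$\Psi(\hat\theta_D)=\sum_{i\in D}\phi_i(\hat\theta_D)-(0,uj_D),\tag{2}$$
and in particular $\Psi(\hat\theta)=0$. Moreover, $\hat\theta-\theta^0=O_p(n^{-1/2})$.

**Proof.** Put $G(\beta)=\sum_{i=1}^n\min\{r_i^2(\beta)-u^2,0\}$. Then $L_D(\beta)\ge h_Du^2+G(\beta)$. The set $\{i\notin D:|e_i|\le u\}$ can be brought to size $h_D$ by adding or removing $o_p(n)$ indices with $|e_i|\le2u$. Hence $L_D(0)\le h_Du^2+G(0)+o_p(n)$, and so $G(\hat\beta_D)\le G(0)+o_p(n)$.

By Lemma A.1, $\sup_\beta|G-\mathbb EG|=O_p(\sqrt n)$. Also $\mathbb EG(\beta)-\mathbb EG(0)=\sum_i\psi(x_i'\beta)$, where
$$\psi(t)=\int_0^{u^2}\big[P(e_1^2\le y)-P((e_1-t)^2\le y)\big]\,dy$$
is strictly increasing in $|t|$. By $\mathcal A$ and Hölder's inequality, for every $\beta$ at least $n/C$ indices satisfy $|x_i'\beta|\ge\|\beta\|/C$. Thus $\hat\beta_D=o_p(1)$. For each $\varepsilon>0$ only $o_p(n)$ indices then have $|x_i'\hat\beta_D|>\varepsilon$, so $\hat c_D=u+o_p(1)$.

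Let $H$ be any set of $h_D$ indices outside $D$ with the smallest absolute residuals at $\hat\beta_D$. The interior point $\hat\beta_D$ minimizes $\sum_Hr_i^2(\beta)$ over $\mathcal K$, so $\sum_Hx_ir_i(\hat\beta_D)=0$. Suppose that $i\in H$ and $j\notin H\cup D$ were tied at $\hat c_D>0$. Exchanging them would give $x_ir_i=x_jr_j$. Then $(x_j,r_j)=\pm(x_i,r_i)$ and $e_j=\pm e_i$, which almost surely holds for no pair. This proves (2).

For $|c-u|\le u/2$ and all real $t$,
$$\mathbb E(e_1-t)I\{|e_1-t|\le c\}=-\lambda t+O(t^2+(c-u)^2),$$
$$uP(|e_1-t|\le c)=u(1-\alpha)+\kappa(c-u)+O(t^2+(c-u)^2),$$
since the left sides are bounded and have Lipschitz gradients near $(0,u)$. Therefore $\mathbb E\Psi(\theta)=nJ_n(\theta-\theta^0)+O(1+n\|\theta-\theta^0\|^2)$. By Lemma A.1, $\Psi-\mathbb E\Psi=O_p(\sqrt n)$ uniformly near $\theta^0$. The rate of $\hat\theta$ follows. ∎

We must control $\Psi$ in very small balls around the random point $\hat\theta$. A bound uniform over all centres would lose at least a logarithm. Instead we count the zeros of $\Psi$, as in the Kac–Rice method [1].

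Put $\sigma_i=\operatorname{sign}e_i$, $z_i=(\sigma_ix_i,1)$ and
$$\tilde I_i(\theta)=I\{\sigma_ir_i(\beta)\le c\}=I\{|e_i|\le z_i'\theta\},\qquad S_i(\vartheta,K)=I\big\{\big||e_i|-z_i'\vartheta\big|\le b_iK/n\big\}.$$
We have $\tilde I_i(\theta)=I_i(\theta)$ whenever $|x_i'\beta|\le c$. Also $|\tilde I_i(\theta)-\tilde I_i(\vartheta)|\le S_i(\vartheta,K)$ whenever $\|\theta-\vartheta\|\le K/n$.

Fix $M\ge1$; from now on $C$ may depend on $M$. Since $B_n=o(\sqrt n)$, the indicators $I_i$ and $\tilde I_i$ coincide within distance $3M/\sqrt n$ of $\theta^0$. Since $f$ is bounded near $u$,
$$\mathbb ES_i(\vartheta,K)\le Cb_iK/n\qquad\text{for }\|\vartheta-\theta^0\|\le2M/\sqrt n,\ K>0.\tag{3}$$
(The bound is trivial unless $b_iK/n$ is small.)

Choose $b_*$ so large that $n^{-1}\sum_{b_i\le b_*}\operatorname{diag}(x_ix_i',1)$ has eigenvalues bounded away from zero. Let $U$ be the ball around $\theta^0$ of radius $\delta=u/(2b_*)$. Call the index $i$ *free* if $b_i\le b_*$ and $||e_i|-u|>u/2$. For free $i$,
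$$I_i(\theta)=\tilde I_i(\theta)=I\{|e_i|<u/2\}\qquad\text{on }U,$$
and $S_i(\vartheta,K)=0$ if $\|\vartheta-\theta^0\|+K/n\le\delta$.

Let $\mathcal G$ be the $\sigma$-field generated by the set of free indices and by the errors of all other indices. Let $\Omega_n\in\mathcal G$ be the event that all eigenvalues of $\sum_{i\text{ free}}\operatorname{diag}(x_ix_i',1)$ exceed $qn$. We fix $q>0$ so small that $P(\Omega_n)\to1$. By Assertion 1, the events
$$\Omega_{n,M}=\Omega_n\cap\{\Psi(\hat\theta)=0,\ \|\hat\theta-\theta^0\|\le M/\sqrt n\}$$
satisfy $\lim_M\liminf_nP(\Omega_{n,M})=1$. It therefore suffices to argue on them.

Let $[\theta]$ be a nearest point to $\theta$ in a cubic lattice of mesh $1/(n\sqrt d)$. Let $\Lambda_M$ consist of the lattice points within $2M/\sqrt n$ of $\theta^0$. Denote by $\mathcal N_\vartheta$ the number of different sets $\{i:I_i(\theta)=1\}$ produced by zeros $\theta$ of $\Psi$ with $[\theta]=\vartheta$.

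**Assertion 2.** Under $\mathcal A$, for all large $n$ and all events $A_\vartheta\in\mathcal G$,
$$\mathbb E\sum_{\vartheta\in\Lambda_M}\mathcal N_\vartheta\,I\{\Omega_n\cap A_\vartheta\}\le C\max_{\vartheta\in\Lambda_M}P(A_\vartheta)^{1/2}.\tag{4}$$
Consequently, for $\mathcal G$-measurable variables $V_\vartheta$ and every $t$,
$$P\big(\Omega_{n,M}\cap\{V_{[\hat\theta]}>t\}\big)\le C\max_{\vartheta\in\Lambda_M}P(V_\vartheta>t)^{1/2}.\tag{5}$$

**Proof.** Given $\mathcal G$, the free errors are independent, with the law of $e_1$ conditioned on $||e_1|-u|>u/2$. Under this law $e_iI\{|e_i|<u/2\}$ and $I\{|e_i|<u/2\}$ are uncorrelated and have positive variances $v_1,v_2$. For free $i$, $\theta\in U$ and $\zeta=(\zeta_1,\zeta_2)$, the conditional variance of $\zeta'\phi_i(\theta)$ is thus
$$v_1(\zeta_1'x_i)^2+v_2(u\zeta_2-\zeta_1'x_i\,x_i'\beta)^2\ \ge\ \big((\zeta_1'x_i)^2+\zeta_2^2\big)/C .$$
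These vectors $\phi_i(\theta)$ are uniformly bounded. Any variable $Z$ with $|Z|\le1/2$ satisfies $|\mathbb Ee^{\mathrm iZ}|\le\exp(-\operatorname{var}Z/4)$. Hence there is $\zeta_0>0$ such that, on $\Omega_n$,
$$\big|\mathbb E(e^{\mathrm i\zeta'\Psi(\theta)}\mid\mathcal G)\big|\le e^{-n\|\zeta\|^2/C}\qquad(\theta\in U,\ \|\zeta\|\le\zeta_0).\tag{6}$$
By Lemma A.2, on $\Omega_n$ the vector $\Psi(\vartheta)$ falls into any $\mathcal G$-measurable ball of fixed radius with conditional probability at most $Cn^{-d/2}$.

Let $N_\vartheta=\sum_iS_i(\vartheta,1)$, which is $\mathcal G$-measurable. If $[\theta]=\vartheta$, the indicators at $\theta$ and $\vartheta$ can differ only at these $N_\vartheta$ indices, none of which is free. So there are at most $2^{N_\vartheta}$ patterns of indicators. For a given pattern, $\Psi(\theta)-\Psi(\vartheta)$ equals a $\mathcal G$-measurable vector up to an error of norm at most $n^{-1}\sum b_i^2\le C$. Therefore
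$$\mathbb E(\mathcal N_\vartheta\mid\mathcal G)\le C2^{N_\vartheta}n^{-d/2}\qquad\text{on }\Omega_n.$$
By independence and (3), $\mathbb E4^{N_\vartheta}\le\exp(3\mathbb EN_\vartheta)\le C$. As $|\Lambda_M|\le Cn^{d/2}$, the Cauchy–Schwarz inequality gives (4). On $\Omega_{n,M}$ we have $[\hat\theta]\in\Lambda_M$ and $\mathcal N_{[\hat\theta]}\ge1$, which gives (5). ∎

The counterpart of the random term of [14] is defined by
$$\mu(\theta)=u\sum_{i=1}^n\mathbb Ez_i\tilde I_i(\theta),\qquad \nu(\theta)=u\sum_{i=1}^nz_i\tilde I_i(\theta)-\mu(\theta),\qquad R_n(w)=\nu(\hat\theta+w/n)-\nu(\hat\theta).$$
Its first $p$ coordinates are denoted by $R_n^{(1)}$.

**Theorem 1.** Let $\mathcal A$ hold and $1\le K=o(n)$.

(i) Uniformly over $\|w\|\le K$,
$$\Psi(\hat\theta+w/n)=J_nw+R_n(w)+O_p(Kn^{-1/3}+K^2/n),\qquad R_n(w)=O_p(\sqrt K).$$

(ii) If also $\mathcal B$ holds and $K\to\infty$, then $W_n(y)=K^{-1/2}R_n(Ky)$ converges in distribution, in the uniform norm on every ball, to a continuous centred Gaussian field $W$ with
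$$\mathbb EW(y)W(\bar y)'=u^2f(u)\,\mathbb E\,zz'\big(|z'y|+|z'\bar y|-|z'(y-\bar y)|\big).\tag{7}$$
Here $z=(\sigma X,1)$, and $\sigma$ is a fair sign independent of $X$.

**Proof.** (i) The bounds below hold with the same constants for all $1\le K\le\delta n/4$. Put $\eta=Mn^{-1/2}+K/n$ and, for $\vartheta\in\Lambda_M$,
$$V_\vartheta=\sup_{\|\theta-\vartheta\|\le2K/n}\|\nu(\theta)-\nu(\vartheta)\|,\qquad V_\vartheta^*=\sum_ib_i^2S_i(\vartheta,2K).$$
Both variables are $\mathcal G$-measurable. By (3) and Lemma A.1,
$$\mathbb EV_\vartheta^*\le CK,\qquad \mathbb EV_\vartheta\le C\sqrt K.\tag{8}$$

Work on $\Omega_{n,M}$. Let $w=(v,s)$, $\theta=(\beta,c)=\hat\theta+w/n$ and $\xi_i=\tilde I_i(\theta)-\tilde I_i(\hat\theta)$. Then
$$\phi_i(\theta)-\phi_i(\hat\theta)=uz_i\xi_i-\big(n^{-1}x_ix_i'v\,\tilde I_i(\hat\theta),0\big)+\epsilon_i,\tag{9}$$
where
$$\epsilon_i=\big(x_i(r_i(\beta)-\sigma_iu),0\big)\xi_i+(x_ir_i(\beta),u)\big(I_i(\theta)-\tilde I_i(\theta)\big).$$
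If $\xi_i\ne0$, then $S_i([\hat\theta],2K)=1$ and $|r_i(\beta)-\sigma_iu|\le2b_i\eta$. If $I_i(\theta)\ne\tilde I_i(\theta)$, then $|x_i'\beta|\ge|r_i(\beta)|>u/2$. Since $|x_i'\hat\beta|\le u/4$, this forces $|x_i'\beta|\le2|x_i'v|/n$. The second part of $\epsilon_i$ then has norm at most $Cb_i(x_i'\beta)^2\le Cb_i^3K^2/n^2$. Thus
$$\sum_i\|\epsilon_i\|\le C\eta\big(K+V^*_{[\hat\theta]}\big).\tag{10}$$

Let $F_1$ be the distribution function of $|e_1|$. For small $|t|$ and all real $\bar t$,
$$|F_1(u+t+\bar t)-F_1(u+t)-2f(u)\bar t|\le C|\bar t|(|t|+|\bar t|).$$
The sign $\sigma_i$ is independent of $|e_i|$, and $\mathbb Ez_iz_i'=\operatorname{diag}(x_ix_i',1)$. Hence
$$\mu(\theta)-\mu(\hat\theta)=\kappa\operatorname{diag}(Q_n,1)w+O(K\eta).\tag{11}$$

Next, $\sum b_i^4\le Cn^{4/3}$, so Lemma A.1 gives
$$\Gamma_n:=\Big\|n^{-1}\sum_ix_ix_i'\tilde I_i(\hat\theta)-(1-\alpha)Q_n\Big\|=O_p(n^{-1/3}).$$
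Summing (9), we obtain for all $\|w\|\le K$
$$\|\Psi(\hat\theta+w/n)-J_nw-R_n(w)\|\le K\Gamma_n+C\eta\big(K+V^*_{[\hat\theta]}\big),\qquad\|R_n(w)\|\le2V_{[\hat\theta]}.\tag{12}$$
Now (5) and (8) prove (i).

(ii) *Nonrandom centres.* Put $W_n^\theta(y)=K^{-1/2}(\nu(\theta+Ky/n)-\nu(\theta))$, where $\theta=\theta_n$ is nonrandom and $\|\theta-\theta^0\|\le2M/\sqrt n$. On $\|y\|\le r$ this process is $\mathcal G$-measurable, and its summands have envelopes $\mathsf F_i=uK^{-1/2}b_iS_i(\theta,rK)$. By (3),
$$\sum_{b_i>T}\mathbb E\mathsf F_i^2\le Cn^{-1}\sum_{b_i>T}b_i^3.$$
Under $\mathcal B$ the right side is bounded, and it is uniformly small for large $T$. This gives the Lindeberg condition and makes the indices with $b_i>T$ negligible.

For the other indices, $|e_i|$ has density $2f(u)+o(1)$ on the relevant intervals, and products of means contribute $O(K/n)$. So the covariances tend to (7). The summed second moments of the increments tend uniformly to $2u^2f(u)\mathbb E\|z\|^2|z'(y-\bar y)|$. Lemma A.1 yields $W_n^\theta\Rightarrow W$.

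The covariance of $W_n^\theta(y)$ with $n^{-1/2}\Psi(\theta)$ is $O(\sqrt{K/n})$ by (3). Hence, for $\theta=\theta^0+\tau/\sqrt n$, the Lindeberg theorem gives the finite-dimensional convergence
$$\big(W_n^\theta,\ n^{-1/2}\Psi(\theta)\big)\Rightarrow(W,\ J\tau+Z_0).\tag{13}$$
Here $J=\lim J_n$, and $Z_0$ is centred normal and independent of $W$. Its covariance $\operatorname{diag}(Q\,\mathbb Ee_1^2I\{|e_1|\le u\},\,u^2\alpha(1-\alpha))$ is nonsingular. Denote its density by $\varphi$.

*Equicontinuity.* The convergence $W_n^\theta\Rightarrow W$ holds for every sequence of centres. So the processes $W_n^\vartheta$ are asymptotically equicontinuous uniformly in $\vartheta\in\Lambda_M$. Apply (5) to their moduli of continuity. Since $W_n(y)=W_n^{[\hat\theta]}(y+y_n)-W_n^{[\hat\theta]}(y_n)$ with $\|y_n\|\le1/K$, the process $W_n$ is asymptotically equicontinuous too.

*The random centre.* Let $g$ be a Lipschitz function of finitely many values of the process, with $0\le g\le1$. Let $\chi$ be a bounded continuous probability density on $R^d$ whose characteristic function $\hat\chi$ vanishes outside the unit ball, for example a product of Fejér kernels. With $L=K^{1/3}$, put
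$$T_n=I\{\Omega_n\}\,|\det J|\,(n/L)^d\int_{\|\theta-\theta^0\|\le2M/\sqrt n}g(W_n^\theta)\,\chi(\Psi(\theta)/L)\,d\theta .$$
By Fourier inversion, with $\theta=\theta^0+\tau/\sqrt n$,
$$\mathbb ET_n=\frac{|\det J|}{(2\pi)^d}\int_{\|\tau\|\le2M}\int\hat\chi(L\zeta/\sqrt n)\,\mathbb E\Big[I\{\Omega_n\}g(W_n^\theta)e^{-\mathrm i\zeta'\Psi(\theta)/\sqrt n}\Big]d\zeta\,d\tau .$$
The integrand vanishes unless $\|\zeta\|/\sqrt n\le1/L$. Conditioning on $\mathcal G$ and using (6), we can dominate it by $e^{-\|\zeta\|^2/C}$. So (13) gives
$$\lim_n\mathbb ET_n=\mathbb Eg(W)\int_{\|\tau\|\le2M}|\det J|\varphi(J\tau)\,d\tau\le\mathbb Eg(W).$$

For a lower bound, on $\Omega_{n,M}$ restrict the integral in $T_n$ to $\theta=\hat\theta+Ly/n$ with $\|y\|\le r$. There $\Psi(\theta)/L=Jy+o_p(1)$ by (i). Also $g(W_n^\theta)=g(W_n)+o_p(1)$ by equicontinuity, as $L=o(K)$. Bounded convergence yields
$$\limsup_n\mathbb E\big[I\{\Omega_{n,M}\}g(W_n)\big]\cdot\int_{\|y\|\le r}|\det J|\chi(Jy)\,dy\le\mathbb Eg(W).$$
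Letting $r\to\infty$ and $M\to\infty$ gives $\limsup\mathbb Eg(W_n)\le\mathbb Eg(W)$. The same holds for $1-g$, so the finite-dimensional distributions converge. ∎

**Theorem 2.** Under $\mathcal A$ there is a constant $C_0$ such that, for every $k=o(n)$,
$$n\|\hat\theta_D-\hat\theta\|\le C_0\,b(D)+O_p(1)\qquad\text{uniformly over }b(D)\le k.$$

**Proof.** Let $q_0>0$ be a lower bound for the singular values of $J_n$. By Assertion 1 there are $\delta_n\to0$ such that all $\|w_D\|\le\delta_nn$ with probability tending to one.

Consider the powers of two $K\in[K_0,2\delta_nn]$. For each of them, (5), (8) and Markov's inequality give
$$P\big(\Omega_{n,M}\cap\{2V_{[\hat\theta]}+C\eta V^*_{[\hat\theta]}>q_0K/8\}\big)\le C(K^{-1/4}+\eta^{1/2}).$$
These bounds sum to at most $CK_0^{-1/4}+o(1)$. With probability tending to one, also $\Gamma_n+C\eta\le q_0/8$ for all these $K$.

Outside the exceptional events, apply (12) with the smallest power of two $K\ge\|w\|$. It gives
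$$\|\Psi(\hat\theta+w/n)\|\ge q_0\|w\|/2\qquad\text{for }K_0\le\|w\|\le\delta_nn.$$
By (2), $\|\Psi(\hat\theta_D)\|\le\frac52u\,b(D)$ once $\hat c_D\le3u/2$. Hence $\|w_D\|\le\max\{K_0,\ 5u\,b(D)/q_0\}$. It remains to take first $M$ and then $K_0$ large. ∎

A deleted observation near the threshold may change sides as the fit moves. If $D$ is chosen from the data, this can happen to a positive proportion of $D$. The following weights account for it without refitting.

**Definition 2.** For a deletion and $a\in[0,1]^D$, define $\theta(a)=(\beta(a),c(a))$ by
$$\beta(a)=\hat\beta-\frac{Q_n^{-1}}{n\lambda}\sum_{i\in D}a_ix_i\hat r_i,\qquad c(a)=\hat c+\frac{\sum_{i\in D}a_i-j_D}{2nf(u)}.\tag{14}$$
The weights $a$ are *self-consistent* if $a_i=1$ whenever $|r_i(\beta(a))|<c(a)$, and $a_i=0$ whenever $|r_i(\beta(a))|>c(a)$.

Self-consistent weights always exist. Indeed, they are the fixed points of the continuous map that sends each $a_i$ to the projection of $a_i+c(a)-|r_i(\beta(a))|$ onto $[0,1]$, so Brouwer's theorem applies.

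**Theorem 3.** Let $\mathcal A$ hold and $1\le k=o(n)$.

(i) Uniformly over all deletions with $b(D)\le k$,
$$n(\hat\beta-\hat\beta_D)=\frac{Q_n^{-1}}\lambda\Big[\sum_{i\in D}x_ir_i(\hat\beta_D)I_i(\hat\theta_D)-R_n^{(1)}(w_D)\Big]+O_p\Big(\frac k{n^{1/3}}+\frac{k^2}n\Big),\tag{15}$$
and $R_n(w_D)=O_p(\sqrt k)$.

(ii) If the carriers are bounded, then uniformly over all deletions with $|D|\le k$ and all self-consistent weights,
$$n(\hat\beta-\hat\beta_D)=\frac{Q_n^{-1}}\lambda\sum_{i\in D}a_ix_i\hat r_i+O_p\Big(\sqrt k+\frac{k^2}n\Big).\tag{16}$$

**Proof.** By Theorem 2 we may assume that all $\|w_D\|\le K$, where $K$ is a large constant multiple of $k$. Part (i) follows by inserting $w=w_D$ in Theorem 1(i) and using (2).

For (ii), let $a$ be self-consistent. By (14), $n|c(a)-\hat c|\le C|D|$, so we may assume $c(a)\le2u$. If $a_i>0$, then $|\hat r_i|\le2u+B\|\beta(a)-\hat\beta\|$. Inserting this in (14) and using $k=o(n)$, we get with probability tending to one
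$$n\|\theta(a)-\hat\theta\|\le C_1|D|\tag{17}$$
for a constant $C_1$. We may take $K\ge C_1k$. Put
$$(v,s)=n(\theta(a)-\hat\theta_D),\qquad \xi_i=\tilde I_i(\theta(a))-\tilde I_i(\hat\theta_D).$$
We have to show that $v=O_p(\rho_k)$.

Let $\Psi_D(\theta)=\sum_{i\notin D}\phi_i(\theta)-(0,uh_D)$. By (2), $\Psi_D(\hat\theta_D)=0$. By Theorem 1(i) and (14),
$$\Psi_D(\theta(a))=\sum_{i\in D}\big[a_i(x_i\hat r_i,u)-\phi_i(\theta(a))\big]+O_p(\rho_k).$$
Here $a_i=I_i(\theta(a))$ unless $|e_i|=z_i'\theta(a)$. Almost surely no $\theta$ satisfies more than $d$ such equations. This is because any $d+1$ of the $z_i$ are linearly dependent, while the $|e_i|$ have a joint density given the signs. Moreover, $\hat r_i-r_i(\beta(a))=O(k/n)$. Thus $\Psi_D(\theta(a))=O_p(\rho_k)$.

Apply (9) at $\theta(a)$ and at $\hat\theta_D$, subtract, and sum over $i\notin D$. Omitting $D$ changes the matrix term by $O(k^2/n)$. With (10) and the bound on $\Gamma_n$, we obtain
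$$u\sum_{i\notin D}z_i\xi_i=\big((1-\alpha)Q_nv,\,0\big)+O_p(\rho_k).\tag{18}$$
Every nonzero $\xi_i$ has the sign of $\sigma_ix_i'v+s$. We distinguish two cases.

*Case $|s|>B\|v\|$.* All nonzero $\xi_i$ have the same sign. The last coordinate of (18) gives $\sum_{i\notin D}|\xi_i|=O_p(\rho_k)$. The other coordinates then give $v=O_p(\rho_k)$.

*Case $|s|\le B\|v\|$, $v\ne0$.* Multiplying (18) by $(v,-s)$ gives
$$(1-\alpha)v'Q_nv=u\sum_{i\notin D}(\sigma_ix_i'v-s)\xi_i+O_p(\rho_k)\|v\|.$$
A summand is nonnegative if $|x_i'v|>|s|$, and nonpositive otherwise. So the sum is at most $\|v\|\sum_{i=1}^ng_i$, where
$$g_i=\|v\|^{-1}I\{|x_i'v|>|s|\}(\sigma_ix_i'v-s)\xi_i.$$
This bound depends on $D$ only through the two points $\theta(a)$ and $\hat\theta_D$.

Regard these points as parameters ranging within $2K/n$ of $\vartheta\in\Lambda_M$. The functions $g_i$ have envelopes $2BS_i(\vartheta,2K)$, and the supremum of $|\sum(g_i-\mathbb Eg_i)|$ is $\mathcal G$-measurable. By Lemma A.1, (3) and (5), this supremum is $O_p(\sqrt k)$ at $\vartheta=[\hat\theta]$.

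For fixed parameters, $\mathbb E(\xi_i\mid\sigma_i)=(2f(u)+o(1))(\sigma_ix_i'v+s)/n$ uniformly. Hence
$$u\|v\|\sum_{i=1}^n\mathbb Eg_i\le\frac{\kappa+o(1)}n\sum_{i=1}^n\big((x_i'v)^2-s^2\big)_+\le(\kappa+o(1))\,v'Q_nv.$$
It follows that $(\lambda-o(1))v'Q_nv\le O_p(\rho_k)\|v\|$, and again $v=O_p(\rho_k)$. ∎

The term $\sqrt k$ in (16) cannot be reduced, even by a formula that also sees the whole retained sample $\hat H=\{i:|\hat r_i|\le\hat c\}$.

**Theorem 4.** Let $\mathcal A$ hold with bounded carriers. Let $k\to\infty$, $k=o(n^{2/3})$, $D=\{1,\dots,k\}$ and $h_D=h$.

(i) Let $\Phi_n$ be any measurable function of $\hat\theta$, $\hat H$ and $(Y_i)_{i\in\hat H\cup D}$. It may depend on the design, on $f$ and on $\beta^0$. Then
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}P\big(\|n(\hat\beta-\hat\beta_D)-\Phi_n\|\le\varepsilon\sqrt k\big)=0.$$

(ii) If $\mathcal B$ holds, the remainder in (16), divided by $\sqrt k$, converges in distribution to $N\big(0,(1-\alpha)u^2\lambda^{-2}Q^{-1}\big)$.

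**Proof.** Assume $\mathcal B$ first. Lemma A.1 and Assertion 1 give $k^{-1}\sum_D\phi_i(\hat\theta_D)\to(0,(1-\alpha)u)$ in probability. By (2) and Theorems 1 and 2,
$$w_D/k\to y_0=(0,s_0)\quad\text{in probability},\qquad s_0=\frac{1-\alpha}{2f(u)}.$$
By equicontinuity, $R_n(w_D)=R_n(ky_0)+o_p(\sqrt k)$.

The expected number of $i\le k$ with $||e_i|-u|\le C(n^{-1/2}+k/n)$ is $o(\sqrt k)$. So, at a cost of $o_p(\sqrt k)$, the sums over $D$ in both (15) and (16) can be replaced by $\sum_Dx_i\hat r_iI_i(\hat\theta)$. By (7), the first $p$ coordinates of $W(y_0)$ have covariance $2u^2f(u)s_0Q=(1-\alpha)u^2Q$. This proves (ii).

Put
$$\mathcal E=\{i>k:\hat c<|\hat r_i|\le\hat c+s_0k/n\},\qquad Z=\sum_{i\in\mathcal E}\operatorname{sign}(\hat r_i)x_i.$$
By (11), $R_n^{(1)}(ky_0)=uZ+o_p(\sqrt k)$. Therefore
$$n(\hat\beta-\hat\beta_D)=\frac{Q_n^{-1}}\lambda\Big[\sum_{i\in D}x_i\hat r_iI_i(\hat\theta)-uZ\Big]+o_p(\sqrt k).\tag{19}$$
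For bounded carriers, every subsequence has a further subsequence along which $\mathcal B$ holds. So (19) is true without $\mathcal B$. Lemma A.1 and (5), applied to the increments of $\sum x_{i1}^2\tilde I_i(\theta)$, also give
$$\sum_{i\in\mathcal E}x_{i1}^2=(1-\alpha)k(Q_n)_{11}+o_p(k).$$
With probability tending to one this exceeds $q_1k$, for a constant $q_1>0$.

For a nonrandom $h$-element set $H$ with a design of full rank, let $\beta_H$ be its least squares fit. Put $c_H=\max_H|r_i(\beta_H)|$ and $\theta_H=(\beta_H,c_H)$. Define $\mathcal E_H$ and $Z_H$ as above, with $\theta_H$ in place of $\hat\theta$. Let $A_H$ be the event that $\Omega_n$ holds and
$$\|\theta_H-\theta^0\|\le M/\sqrt n,\qquad\min_{i\notin H}|r_i(\beta_H)|>c_H,\qquad\sum_{i\in\mathcal E_H}x_{i1}^2\ge q_1k.$$
On $A_H$ the point $\theta_H$ is a zero of $\Psi$ that produces the set $H$. Hence $\sum_HP(A_H)\le C$ by (4). On $\Omega_{n,M}$, apart from an event of vanishing probability, $\hat\theta=\theta_{\hat H}$ and $A_{\hat H}$ occurs.

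Let $\mathcal F_H$ be generated by $(Y_i)_{i\in H}$, all the values $|r_i(\beta_H)|$, and the signs of $r_i(\beta_H)$ for $i\notin\mathcal E_H$. When $\|\theta_H-\theta^0\|\le M/\sqrt n$, no index of $\mathcal E_H$ is free, whatever its sign. Thus $A_H\in\mathcal F_H$.

Given $\mathcal F_H$, the remaining signs are independent, with probabilities proportional to $f(x_i'\beta_H\pm|r_i(\beta_H)|)$. On $A_H$ these probabilities are $\frac12+o(1)$. By the Berry–Esseen theorem, the first coordinate of $Z_H$ then falls into any $\mathcal F_H$-measurable interval of length $C\varepsilon\sqrt k$ with conditional probability at most $C(\varepsilon+k^{-1/2})$.

On $\{\hat H=H,\ \hat\theta=\theta_H\}$, both $\Phi_n$ and the sum over $D$ in (19) agree with $\mathcal F_H$-measurable variables. Summing over $H$, we bound the probability in (i) by $C\varepsilon+P(\Omega_{n,M}^c)+o(1)$. Let $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. ∎

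The first consequence concerns the worst single observation when the carriers may be unbounded.

**Corollary 1.** Under $\mathcal A$,
$$\max_{\ell\le n}\big\|n(\hat\beta-\hat\beta_{\{\ell\}})-\lambda^{-1}Q_n^{-1}x_\ell\hat r_\ell I_\ell(\hat\theta)\big\|=O_p(\sqrt{B_n}).$$
Moreover, $n\max_\ell\|\hat\beta-\hat\beta_{\{\ell\}}\|=O_p(1)$ if and only if the carriers are bounded.

**Proof.** Use (15) with $k=B_n=O(n^{1/3})$, and let $K$ be a large multiple of $k$. Replacing $\hat\theta_D$ by $\hat\theta$ in the single summand costs at most
$$b_\ell^2K/n+Cb_\ell S_\ell([\hat\theta],2K)\le C+C\big(V^*_{[\hat\theta]}\big)^{1/2}=O_p(\sqrt{B_n}).$$
This gives the expansion and the sufficiency of bounded carriers. If $B_n\to\infty$, choose $\ell$ with $b_\ell=B_n$. The event $u/4<|e_\ell|<u/2$ has fixed positive probability. On its intersection with $\Omega_{n,M}$, the leading term has norm at least $B_n/C$. ∎

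The second consequence concerns the most influential subset. Fix $\gamma\in R^p$ and put
$$\iota_i=\lambda^{-1}\gamma'Q_n^{-1}x_i\hat r_i,\qquad \mathcal T(t)=\max\Big\{\sum_{i\in D}\iota_i:\ |D|\le k,\ |\hat r_i|\le\hat c+t\text{ for all }i\in D\Big\}.$$
The value $\mathcal T(t)$ is computed by sorting. The number $\mathcal T(0)/n$ is the LTS analogue of the approximate maximum influence perturbation of [3].

**Corollary 2.** Let $\mathcal A$ hold with bounded carriers, and let $k=o(n)$ be a positive integer. For any choice of the numbers $h_D$,
$$\max_{|D|\le k}n\gamma'(\hat\beta-\hat\beta_D)=\mathcal T(0)+O_p(\rho_k).$$
For a sufficiently large constant $C_2$, any set attaining $\mathcal T(-C_2k/n)$ attains this maximum up to $O_p(\rho_k)$.

**Proof.** Let $t=C_2k/n$ with $C_2>BC_1$. By (17), self-consistent weights equal $1$ if $|\hat r_i|\le\hat c-t$, and $0$ if $|\hat r_i|>\hat c+t$. By (16), up to $O_p(\rho_k)$, the maximum is at most $\mathcal T(t)$, and a set attaining $\mathcal T(-t)$ produces the change $\mathcal T(-t)$. It remains to bound $\mathcal T(t)-\mathcal T(-t)$.

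Let $\tau\ge0$ be the $k$-th largest of the numbers $(\iota_i)_+I\{|\hat r_i|\le\hat c-t\}$. Then
$$\mathcal T(-t)=k\tau+\sum_{|\hat r_i|\le\hat c-t}(\iota_i-\tau)_+,\qquad\mathcal T(t)\le k\tau+\sum_{|\hat r_i|\le\hat c+t}(\iota_i-\tau)_+.$$
Put $\omega_i=\lambda^{-1}\gamma'Q_n^{-1}x_i$, $K=C_2k+1$ and $\eta=Mn^{-1/2}+K/n$. On $\Omega_{n,M}$, an index that occurs only in the second sum has $S_i([\hat\theta],K)=1$ and $\iota_i\le u|\omega_i|+C\eta$. There are $O_p(K)$ such indices.

Apply Lemma A.1 to $\sum_iS_i(\vartheta,K)(u|\omega_i|-\tau)_+$, uniformly in $\tau\ge0$. Together with (3) and (5), it gives
$$\mathcal T(t)-\mathcal T(-t)\le\frac{CK}n\sum_{i=1}^n(u|\omega_i|-\tau)_++O_p(\rho_k).\tag{20}$$

By the choice of $\tau$, fewer than $k$ indices satisfy both $|e_i|<u-C\eta$ and $\omega_ie_i>\tau+C\eta$. For nonrandom $\tau\ge0$, index $i$ does so with probability at least $C^{-1}(u|\omega_i|-\tau)_+-C\eta$. By Lemma A.1, the count differs from its mean by $O_p(\sqrt n)$, uniformly in $\tau$. So the sum in (20) is $O_p(n\eta)$. Since $K\eta=O(\rho_k)$, the claim follows. ∎

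The margin $C_2k/n$ cannot be omitted.

**Example 1.** Take the location model $p=1$, $x_i=1$, with $h_D=h$, $k\to\infty$ and $k=o(n)$. Let $D$ consist of the $k$ retained observations with the largest residuals. These are the top-ranked ones for $\gamma=1$. Then, in probability,
$$\frac nk(\hat\beta-\hat\beta_D)\to u\min\Big\{\frac1\lambda,\frac2{1-\alpha}\Big\},\qquad\text{whereas}\qquad\max_{|D'|\le k}\frac nk(\hat\beta-\hat\beta_{D'})\to\frac u\lambda.\tag{21}$$

To see this, let $N(y)$ count the residuals in $(\hat c-y/n,\hat c]$. The last coordinate in Theorem 1(i), at $w=(-y/2,-y/2)$, gives $N(y)=f(u)y+o_p(k)$ uniformly over $0\le y\le Ck$. Hence $\hat r_i=u+o_p(1)$ uniformly on $D$, and Corollary 2 gives the second limit.

For self-consistent weights put $A=\sum_Da_i$. By (14), the upper end $\beta(a)+c(a)$ of the band equals $\hat\beta+\hat c-y/n$, with $y=uA(1/\lambda-1/\kappa)+o_p(k)$. Self-consistency means
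$$k-A=\min\{k,N(y_+)\}+O(1)=\min\big\{k,\tfrac A2(\kappa/\lambda-1)_+\big\}+o_p(k).$$
So $A/k\to\min\{1,2\lambda/(1-\alpha)\}$, and (16) gives the first limit.

For standard normal errors and $\alpha=\frac12$, the two limits in (21) are approximately $2.70$ and $9.46$.

## Conclusions

For bounded carriers, (16) describes the response of the LTS to every deletion of at most $k$ observations, with no logarithmic loss for the number of subsets. Its error is $o_p(k)$ whenever $k\to\infty$ and $k=o(n)$. The first-order theory of the LTS in [4], [13] and [15] works at precision $o_p(n^{-1/2})$, which does not resolve such changes when $k=o(\sqrt n)$. The closest results are those of Víšek, for one observation and the LTS [14], and for a given group of observations and $M$-estimators [12]. The separation of a smooth part from the changes of the indicators in (9) follows [14].

For smooth estimating equations with bounded terms and derivatives, Giordano et al. [6] bound the error of the linear deletion formula by a multiple of $k^2/n^2$, uniformly over subsets. Broderick, Giordano and Meager [3] use that formula to search for influential sets. Their smoothness assumptions exclude the LTS, and Theorem 4 shows that hard trimming adds an unavoidable term $\sqrt k/n$. This term is of the kind found by Kiefer [8] for quantiles and by Knight [9] for $L_1$-estimators, there at the scale $n^{-1/2}$ around the true parameter. Theorem 1(ii) covers every scale strictly between $1/n$ and $1$ around the estimate.

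For ordinary least squares, worst-case deletion is studied in [2], and failures of influence ranking are studied in [7]. The failure in Example 1 is caused by the trimming. It occurs in a correctly specified location model with a vanishing fraction of deleted data. The ranking predicts the worst change correctly, but the set it selects achieves less than a third of that change for normal errors and $\alpha=\frac12$.

Some limits of the results should be noted. Formula (16) involves $u$ and $f(u)$, and the effect of estimating them is not studied. For bounded $k$ its error bound has the same order as the leading term. Optimality is proved only for $k\to\infty$ with $k=o(n^{2/3})$.

## Appendix

**Lemma A.1** ([10], Sections 4 and 7 and Theorem 10.6). Let $X_1,\dots,X_n$ be independent random vectors, possibly with nonrandom coordinates, and let $g(\cdot,t)$, $t\in T$, be real functions. Suppose that the relation $g(x,t)>y$ is a Boolean combination of polynomial inequalities in $(x,t,y)$. Suppose also that the number and degrees of these inequalities, and the dimensions of $x$ and $t$, are bounded independently of $n$. (Such a family has bounded pseudodimension and is therefore manageable.)

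Let $|g(X_i,t)|\le\mathsf F_i=\mathsf F_i(X_i)$, and put $\mathbb G_n(t)=\sum_i(g(X_i,t)-\mathbb Eg(X_i,t))$. Then
$$\mathbb E\sup_{t\in T}|\mathbb G_n(t)|\le C\Big(\sum_i\mathbb E\mathsf F_i^2\Big)^{1/2}.$$

For a triangular array with fixed $T$, suppose in addition that:

- $\sum_i\mathbb E\mathsf F_i^2=O(1)$, and $\sum_i\mathbb E\mathsf F_i^2I\{\mathsf F_i>\varepsilon\}\to0$ for every $\varepsilon>0$;
- the covariances of $\mathbb G_n$ converge;
- $\sum_i\mathbb E(g(X_i,t)-g(X_i,\bar t))^2$ converges uniformly to a limit $\varrho^2(t,\bar t)$.

Then $\mathbb G_n$ converges in distribution, in the uniform norm, to a centred Gaussian process with uniformly $\varrho$-continuous paths. Vector-valued families are treated coordinatewise.

**Lemma A.2** ([5]). For $r,\zeta_0>0$ there is $C=C(d,r,\zeta_0)$ such that every random vector $Z$ in $R^d$ satisfies
$$\sup_yP(\|Z-y\|\le r)\le C\int_{\|\zeta\|\le\zeta_0}|\mathbb Ee^{\mathrm i\zeta'Z}|\,d\zeta.$$

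## References

[1] Azaïs, J.-M., Wschebor, M. (2009): *Level Sets and Extrema of Random Processes and Fields.* Wiley.

[2] Azar, E., Feldman, M. J., Nadler, B. (2025): Robustness of OLS to sample removals: theoretical analysis and implications. arXiv:2512.23069.

[3] Broderick, T., Giordano, R., Meager, R. (2020): An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

[4] Čížek, P. (2004): Asymptotics of least trimmed squares regression. CentER Discussion Paper 2004-72, Tilburg University.

[5] Esseen, C. G. (1968): On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 9, 290–308.

[6] Giordano, R., Stephenson, W., Liu, R., Jordan, M. I., Broderick, T. (2019): A Swiss army infinitesimal jackknife. *AISTATS 2019*; arXiv:1806.00550.

[7] Hu, Y., Hu, P., Zhao, H., Ma, J. W. (2024): Most influential subset selection: challenges, promises, and beyond. arXiv:2409.18153.

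[8] Kiefer, J. (1967): On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

[9] Knight, K. (1997): Some limit theory for $L_1$-estimators in autoregressive models under general conditions. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes–Monograph Series 31.

[10] Pollard, D. (1990): *Empirical Processes: Theory and Applications.* NSF-CBMS Regional Conference Series in Probability and Statistics 2.

[11] Rousseeuw, P. J. (1984): Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

[12] Víšek, J. Á. (2002): Sensitivity analysis of M-estimates of nonlinear regression model: influence of data subsets. *Ann. Inst. Statist. Math.* 54, 261–290.

[13] Víšek, J. Á. (2006): The least trimmed squares, Parts I–III. *Kybernetika* 42, 1–36, 181–202, 203–224.

[14] Víšek, J. Á. (2006): Least trimmed squares – sensitivity study. In *Proceedings of Prague Stochastics 2006.*

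[15] Zuo, Y. (2022): Large sample behavior of the least trimmed squares estimator. arXiv:2210.06460.
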